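\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Sens}{\operatorname{Sens}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\val}{\operatorname{val}}

\title{Near-Optimal Switch Schedulers Must Be Chaotic and Large:\\ Limits of NPG with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Natural Policy Gradient (NPG) in queueing systems rely on a function approximator to store value functions, and hence policies. We ask whether near-optimal policies can be stored in this way at all. We prove two worst-case obstructions for the $n\times n$ input-queued switch with independent Bernoulli arrivals, at arbitrarily light load. First, with no complexity assumption, there are arrival rates for which every policy within a fixed constant factor of the minimum average delay is chaotic: one extra packet changes $\Omega(n)$ links of the schedule on average. This is the largest possible order. Second, unless the polynomial hierarchy collapses, there are arrival rates for which every stationary policy of polynomial size exceeds the optimal average queue length by $n^{1-\epsilon}$. Polynomially many NPG iterations with polynomial-size critics then have regret at least $n^{1-\epsilon}T$, however the critics are trained, whereas arbitrary maximal matchings have regret at most $2nT$. Both results come from an embedding of quadratic control problems on the hypercube into the average delay of a switch.
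\end{abstract}

\section{Introduction}

A scheduler for a large queueing system cannot be stored as a table, so reinforcement learning stores it in a function approximator. Murthy, Grosof, Maguluri and Srikant \cite{murthy} analyze this approach for NPG on countable state spaces. Under drift and connectivity conditions that are uniform over policies, they bound the regret of $T$ iterations by $c'\sqrt T+c''T$, where $c''$ is proportional to the mean error of the critic. They suggest, as a direction for further work, that neural networks can make this error small. If polynomially many iterations and polynomial-size networks sufficed, the iterates would be near-optimal schedulers with short descriptions. This paper asks whether such schedulers exist.

We study the first motivating example of \cite{murthy}, the input-queued switch, under conditions that favor learning:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
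\item Arrivals are independent Bernoulli variables with known rates, and the cost is the unweighted total queue length.
\item The load is arbitrarily small, so all maximal policies satisfy a common drift inequality.
\item Training is free. The policy may be tailored to the rates with unlimited data and computation.
\end{enumerate}
Our contributions are as follows.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{An unconditional obstruction:} On some switches, every policy within a constant factor $1+\delta$ of optimal reacts to a single packet by changing a constant fraction of its schedule. This rules out matchings drawn from smoothly varying link weights, and it gives exponential-type size bounds for bounded-depth circuits.
\item \textbf{An obstruction for every architecture:} Unless the polynomial hierarchy collapses, some switches have no polynomial-size stationary policy within $n^{1-\epsilon}$ of optimal. With polynomial resources, the regret of NPG per iteration is therefore within a factor $O(n^{\epsilon})$ of the trivial bound.
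\item \textbf{An embedding theorem:} A lightly loaded switch with stationary, independent traffic can simulate a general control problem with random inputs and memory. The memory is carried by the scheduler's choices of which packet to serve last.
\end{enumerate}

\subsection{Related Work}

Grosof, Maguluri and Srikant \cite{grosof} prove convergence of exact NPG on generalized switches and leave computationally efficient variants to future work. Dai and Gluzman \cite{dai} report good empirical performance of neural policies on queueing networks. For the input-queued switch, optimal policies have been studied for $n=2$ \cite{lu}, and recent work addresses the order of the optimal queue length \cite{ameen}.

Several neighboring problems are computationally hard. Exact control of closed multiclass networks is EXP-complete \cite{pt}. Offline scheduling of given packets on a switch is NP-hard (see \cite{jrs}), as is dynamic matching with abandonment \cite{yan}. Weighted online matching with a prescribed arrival order is PSPACE-hard to approximate \cite{ppsw}, and we borrow from that proof the use of rare arrivals to test earlier decisions. None of these results covers the Bernoulli switch. NP-hardness would also not answer our question, because a solution that is hard to find may still be easy to store.

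Allender et al.\ \cite{allender} used interactive proofs to show that general factored MDPs lack small near-optimal policies, unless complexity classes collapse. Our second theorem follows their route. Their transition law is an arbitrary circuit, whereas we may choose only a matrix of arrival rates.

Our first theorem uses the overlap gap method \cite{gs}, in the form developed for random parity constraints \cite{cgpr} and applied to circuits in \cite{gjw}. The use of positive correlation along a reversible chain is due to Huang and Sellke \cite{hs}, and chaos in transport distance appears in \cite{ams}. The new ingredient in both theorems is the embedding that brings these tools to queueing control.

\section{Model and Preliminaries}

An $n\times n$ switch has one queue $e$ for each pair of an input port and an output port. In slot $t$, queue $e$ receives a packet with probability $\lambda_e$, independently over queues and slots. Let $\vA_t$ be the arrival matrix. The scheduler observes $\vq_t=\vx_{t-1}+\vA_t$ and serves a matching $a_t$ of nonempty queues, leaving $\vx_t=\vq_t-a_t$. We take $\vx_0=0$ and write $|\cdot|$ for the entrywise $\ell_1$ norm. A policy may be randomized and history dependent. Its average cost and the optimal cost are
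\[
J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi|\vq_t|,\qquad J^*=\inf_\pi J_\pi .
\]
By Little's law, this cost is proportional to the average delay. The \emph{load} is the largest total arrival rate at a port, and we always take it to be at most $1/4$. The infimum is then attained by a stationary policy \cite{sennott}, although our proofs do not use this.

A policy is \emph{maximal} if it always serves a maximal matching. Let $\|\vq\|_P^2$ be the sum, over the $2n$ ports, of the squared backlog at the port. A maximal matching uses at least one port of every nonempty queue, while those two ports together receive at most $1/2$ packet per slot. Expanding the squares, in the manner of \cite{dp}, gives
\begin{equation}\label{eq:drift}
\E\big[\|\vq_{t+1}\|_P^2-\|\vq_t\|_P^2\mid\vq_t,a_t\big]\le-|\vq_t|+2n .
\end{equation}
So the drift assumption of \cite{murthy} holds for the class of maximal policies, and every maximal policy has $J_\pi\le2n$.

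\subsection{Natural Policy Gradient and the Complexity of a Policy}

With step sizes $\eta_{j,\vq}$ and critics $\widehat Q_j$, the NPG iterates are
\begin{equation}\label{eq:npg}
\pi_i(a|\vq)\propto\pi_0(a|\vq)\exp\Big(-\sum_{j<i}\eta_{j,\vq}\widehat Q_j(\vq,a)\Big).
\end{equation}
We measure the complexity of a policy in two ways.

\textbf{Sensitivity.} Given the history before slot $t$, let $\pi_t(\cdot|\vA)$ be the law of $a_t$ when the arrival matrix is $\vA$. Let $\vA^{e,0}$ and $\vA^{e,1}$ be $\vA$ with entry $e$ set to $0$ and to $1$. For two laws on matchings, let $\mathcal W$ be the minimum of $\E|a-a'|$ over their couplings. Define
\[
\Sens(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_e\frac{\lambda_e}{|\lambda|}\,
\E\,\mathcal W\big(\pi_t(\cdot|\vA_t^{e,0}),\pi_t(\cdot|\vA_t^{e,1})\big).
\]
This is the number of links that must change in response to one typical arrival. It is always at most $2n$.

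\textbf{Size.} A stationary policy is \emph{$k$-small} if, for each $K\ge n$, some Boolean circuit of size at most $K^k$ samples $\pi(\cdot|\vq)$ within total variation $2^{-n}$ for all $|\vq|\le K$. The circuit may use random bits and SAT gates. We allow SAT gates so that minimizing a critic over all matchings, or sampling from \eqref{eq:npg}, is not counted as an obstacle.

\section{Main Results and Discussion}

\subsection{Main Results}

\begin{theorem}\label{thm:chaos}
For every $\rho>0$ there is $\delta>0$ such that, for all large $n$, there is an $n\times n$ switch of load at most $\rho$ on which every policy satisfies
\[
J_\pi\le J^*+\delta n\quad\Longrightarrow\quad\Sens(\pi)\ge\delta n .
\]
\end{theorem}
Since $J^*\le2n$, the hypothesis holds whenever $J_\pi\le(1+\delta/2)J^*$.

\begin{corollary}\label{cor:arch}
On these switches, let $J_\pi\le J^*+\delta n$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
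\item If $\pi(a|\vq)\propto\exp(\sum_ea_e\Lambda_e(\vq))$ on all matchings, or on all maximal matchings, then the map $\vq\mapsto\Lambda(\vq)$ has Euclidean Lipschitz constant $\Omega(\sqrt n)$.
\item If each entry of $a_t$ is computed by an AND/OR circuit of constant depth $k\ge2$, from the bits of $\vq_t$, random bits and their negations, then one of these circuits has size $\exp(\Omega(n^{1/(k-1)}))$.
\end{enumerate}
\end{corollary}
Part (a) covers NPG from a uniform initial policy with critics that are linear in the action.

\begin{theorem}\label{thm:size}
Assume $\mathrm{PSPACE}\ne\Sigma_3^p$. For every $\rho>0$, $\epsilon\in(0,1)$ and $k$, there are infinitely many $n$ and $n\times n$ switches of load at most $\rho$ on which every $k$-small policy has
\[
J_\pi>J^*+n^{1-\epsilon}.
\]
\end{theorem}
The assumption holds unless the polynomial hierarchy collapses to its third level.

\begin{corollary}\label{cor:npg}
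Assume $\mathrm{PSPACE}\ne\Sigma_3^p$ and fix $\rho,\epsilon,k$. There are arbitrarily large switches of load at most $\rho$ with the following property. Let $\pi_0$ be uniform on the maximal matchings and let $T\le n^k$. Suppose that, for each $K\ge n$, every step size and critic in \eqref{eq:npg} is computed in binary on $\{|\vq|\le K\}$ by a circuit of size $K^k$. Then
\[
\sum_{i=1}^T(J_{\pi_i}-J^*)\ge n^{1-\epsilon}T .
\]
\end{corollary}
Section~\ref{sec:outline} outlines the proofs, and the appendix gives them in full.

\subsection{Discussion}

These results do not contradict the theorem of \cite{murthy}. They limit what any bound of the form $c'\sqrt T+c''T$ can deliver for the switch. With polynomial-size critics and step sizes, either $c'$ is superpolynomial in $n$, or $c''$ is nearly of the order that \eqref{eq:drift} gives with no learning at all.

The two theorems complement each other. Theorem~\ref{thm:chaos} is unconditional and concerns a constant factor, but a polynomial-size network with large weights can be chaotic. Theorem~\ref{thm:size} covers such networks, at the price of a complexity assumption and a factor $n^\epsilon$.

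Both theorems are worst-case statements about specially designed arrival rates, and the constant $\delta$ is very small. They say nothing about uniform traffic or about a switch of fixed size.

\section{Proof Outline and Key Insights}\label{sec:outline}

A \emph{tracking problem} consists of integers $b\le D$ and rationals $K_{ij}$, $h_i$ and $w_i\ge0$ such that
\begin{equation}\label{eq:norm}
|h_i|+w_i+\sum_j(|K_{ij}|+|K_{ji}|)\le1\qquad(1\le i\le D).
\end{equation}
In round $t$, a uniform signal $\xi_t\in\{\pm1\}^b$ is drawn independently of the past. A controller then chooses spins $\sigma_t\in\{\pm1\}^D$ whose first $b$ coordinates equal $\xi_t$, and pays
\[
g_t=\sum_{i,j}K_{ij}\sigma_{t,i}\sigma_{t,j}+\sum_ih_i\sigma_{t,i}-\sum_iw_i\sigma_{t,i}\sigma_{t-1,i}.
\]
Controllers may be randomized and history dependent. Let $G^*$ be the infimum of their upper long-run average expected costs.

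\begin{proposition}\label{prop:embed}
There is an absolute constant $C$ with the following property. Let a tracking problem be given, and let $1/p\ge C$ be an even integer. In time polynomial in the input length and $1/p$, one can compute a switch with $D\le n\le CDp^{-16}$ and load at most $2p$, and rationals $J_0$ and $s\in[p^{45}/2,p^{45}]$, such that
\[
|J^*-J_0-sG^*|\le CspD .
\]
\end{proposition}

\textbf{Step 1 (The cost of rare packets):} Most of the traffic lies on disjoint stars. A star is a single-server queue, so all orders of service have the same cost. Rare \emph{bridge} packets between leaves of different stars break this tie. A bridge packet waits if either of its leaves holds the last packet of a star. The indicator of this event contains the product of two indicators, which produces a quadratic interaction between stars.

\textbf{Step 2 (Spins and memory):} Label the leaves by $\pm1$. A star with two packets chooses which label to keep, and the average kept label in a large group of stars acts as a spin. A kept packet sometimes remains a candidate in the next slot. The spin can therefore be slightly stronger when it keeps its sign, which produces the last term of $g_t$.

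\textbf{Step 3 (The embedding):} Strong couplings force the group averages to be close to $\pm1$, and stars with only one label supply the signals. This proves Proposition~\ref{prop:embed}. It also decodes every near-optimal scheduler into a near-optimal controller.

\textbf{Step 4 (An overlap gap):} Let the signal give the right-hand sides of a sparse system of parity constraints. As the signal is gradually resampled, near-optimal solutions cannot move gradually. They must jump by a linear distance at a positive rate, which gives Theorem~\ref{thm:chaos}.

\textbf{Step 5 (Interactive proofs):} The cost of changing spins can force the controller to act repeatedly as the prover in an interactive proof. A small near-optimal policy would then be a short certificate for a PSPACE-complete language, which gives Theorem~\ref{thm:size}.

\begin{thebibliography}{99}\small
\bibitem{murthy} Y. Murthy, I. Grosof, S. T. Maguluri, R. Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467, 2024.
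\bibitem{grosof} I. Grosof, S. T. Maguluri, R. Srikant. Convergence of natural policy gradient for a family of infinite-state queueing MDPs. arXiv:2402.05274, 2024.
\bibitem{dai} J. G. Dai, M. Gluzman. Queueing network controls via deep reinforcement learning. \emph{Stochastic Systems}, 2022.
\bibitem{lu} Y. Lu, S. T. Maguluri, M. S. Squillante, T. Suk. On optimal weighted-delay scheduling in input-queued switches. arXiv:1704.02302, 2017.
\bibitem{ameen} T. Ameen, W. Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.
\bibitem{pt} C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 1999.
\bibitem{jrs} H. Jahanjou, R. Rajaraman, D. Stalfa. Scheduling flows on a switch to optimize response times. arXiv:2005.09724, 2020.
\bibitem{yan} C. Yan, S. M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.
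\bibitem{ppsw} C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. arXiv:2102.10261, 2021.
\bibitem{allender} E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. \emph{NIPS}, 2002.
\bibitem{gs} D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.}, 2017.
\bibitem{cgpr} W.-K. Chen, D. Gamarnik, D. Panchenko, M. Rahman. Suboptimality of local algorithms for a class of max-cut problems. \emph{Ann. Probab.}, 2019.
\bibitem{gjw} D. Gamarnik, A. Jagannath, A. S. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. \emph{SIAM J. Comput.}, 2024.
\bibitem{hs} B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.
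\bibitem{ams} A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem{sennott} L. I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.}, 1989.
\bibitem{dp} J. G. Dai, B. Prabhakar. The throughput of data switches with and without speedup. \emph{INFOCOM}, 2000.
\bibitem{ms} H. P. Mulholland, C. A. B. Smith. An inequality arising in genetical theory. \emph{Amer. Math. Monthly}, 1959.
\bibitem{boppana} R. B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.}, 1997.
\bibitem{shamir} A. Shamir. IP = PSPACE. \emph{J. ACM}, 1992.
\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 1982.
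\bibitem{jvv} M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 1986.
\end{thebibliography}

\appendix
\section{Appendix}

Constants in $O(\cdot)$ are absolute unless stated otherwise, and $p$ is sufficiently small. We write $\av Y=T^{-1}\sum_{t\le T}\E Y_t$ and omit terms that vanish as $T\to\infty$ for a fixed switch. We twice use a consequence of Wald's identity. If $j$ packets are present, others arrive i.i.d.\ at rate at most $1/2$, and one is served per slot, then the packets run out in expected time at most $2j$.

\subsection{The Construction}

Set $N=d=p^{-8}$, $r=p^{45}$ and $\nu=p^{24}$. A \emph{star} consists of a center port and $d$ leaf ports on the opposite side. Different stars have disjoint ports. The center of a \emph{left} star is an input, and the center of a \emph{right} star is an output. Each queue between a center and one of its leaves has rate $p/d$, except in \emph{silent} stars, where the rate is $0$. The packets of a star are the packets in these queues.

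For a given star, let $A_t$ be its number of arrivals in slot $t$, and define
\[
R_0=0,\qquad R_t=(R_{t-1}+A_t-1)^+ .
\]
For a star that is not silent, let $\alpha_j=\P(A_t=j)$. Then $R_t$ converges in law to a distribution $(\mu_j)$, and $\E R_t$ converges to its mean $\bar R$. The balance equations give
\[
\mu_0=\frac{1-p}{\alpha_0},\qquad\alpha_0\mu_j=\sum_{i<j}\mu_i\P(A_t\ge j-i+1),\qquad\bar R=\frac{p^2(1-1/d)}{2(1-p)} .
\]
In particular $1-\mu_0=O(p^2)$, and $\mu_j=O(p^{j+1})$ for $j=1,2,3$. Define
\[
\theta=\frac{\alpha_1}2,\quad\gamma=\frac{\mu_0\alpha_2}2+\mu_1\theta+\frac{3\mu_0\alpha_3\alpha_0}4,\quad Z=\gamma N,\quad
\zeta=1+\frac{\alpha_1}d\Big(2+\frac1{\alpha_0}\Big),\quad W_i=6+\frac{w_i}{2\theta}.
\]
Let $M$ be the least integer with $(1-\alpha_2)^M\le1/2$. Then $\theta=\Theta(p)$, $\gamma=\Theta(p^2)$ and $M=\Theta(p^{-2})$.

Each leaf $x$ has a label $\ell(x)\in\{\pm1\}$. The stars form the following groups.
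\begin{itemize}[leftmargin=*]
\item For $i\le D$, the \emph{spin groups} $\mathcal L_i$ and $\mathcal R_i$ consist of $N$ left stars and $N$ right stars, respectively. Half of the leaves of each star have each label.
\item For $i\le b$, the \emph{signal group} $\mathcal S_i$ consists of $M$ right stars, with all labels $+1$.
\item For $i\le D$, the group $\mathcal O_i$ is one silent right star, with all labels $+1$.
\end{itemize}
The queue from a leaf $y$ of a right group $\mathcal G$ to a leaf $x$ of $\mathcal L_i$ is a \emph{bridge}. Its rate is
\[
\lambda_{yx}=r\big(|\kappa|+\kappa\,\ell(x)\ell(y)\big),\qquad\kappa=\kappa(i,\mathcal G),
\]
where
\[
\kappa(i,\mathcal R_j)=\frac{W_i\I(i=j)-K_{ij}}{Z^2},\qquad\kappa(i,\mathcal S_i)=\frac8Z,\qquad
\kappa(i,\mathcal O_i)=-\frac{8M}Z\I(i\le b)+\frac{\alpha_0\big(h_i+4\I(i\le b)\big)}{\zeta dZ},
\]
and $\kappa=0$ otherwise. All other rates are $0$, and unused ports make the switch square.

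By \eqref{eq:norm}, the sum of $r|\kappa|$ over the bridges at any one group is $O(rd^2p^{-5})=O(\nu)$. So bridge packets arrive at any star at rate $O(\nu)$, and in the whole switch at rate $O(D\nu)$. The stated bounds on size and load follow. Since $d^{-3}=\nu$, we also have the following rule.
\begin{equation}\label{eq:rule}
\parbox{0.85\textwidth}{If errors $\varepsilon_{xy}\ge0$ sum to $O(1/d)$ over the $d^2$ bridges between each pair of stars, then $\sum_{x,y}\lambda_{yx}\varepsilon_{xy}=O(D\nu^2)$.}
\end{equation}

\subsection{Proof of Step 1}

Under any policy, a star has at least $R_t$ packets after slot $t$. Call it \emph{clean} if it has exactly $R_t$, and \emph{dirty} otherwise. Let
\[
X_t=|\vx_t|-\sum_{\text{stars}}R_t .
\]
Thus $X_t$ is the number of waiting bridge packets plus the excesses of the dirty stars.

For a leaf $x$, let $z_x(t)=0$ unless its star has $R_t=1$. If $R_t=1$, let $z_x(t)$ indicate the leaf that holds the remaining packet when the star is clean, and the first leaf when it is dirty. Let $\iota_x(t)$ indicate that the star has exactly one arrival in slot $t$, at $x$. Put
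\[
f_x(t)=\I(R_{t-1}=0)\iota_x(t),\qquad o_x=f_x(t)+z_x(t-1)\I(A_t=0),\qquad c_x=z_x(t-1)\iota_x(t)\big(1+\I(A_{t+1}=0)\big).
\]
Suppose the star is clean after slot $t-1$. Then $o_x=1$ means that its only packet in slot $t$ is at $x$, and $c_x>0$ implies that it has exactly two packets, both at $x$. Writing $f^+_x=f_x(t+1)$, define
\[
\varphi_{xy}(t)=o_x+o_y-o_xo_y+c_x+c_y+(o_x+o_y)(f_x^++f_y^+),\qquad\Phi_t=\sum_{x,y}\lambda_{yx}\varphi_{xy}(t).
\]

\begin{lemma}\label{lem:lower}
Every policy with $\av X=O(D\nu)$ satisfies $\av X\ge\av\Phi-O(D\nu^2)$.
\end{lemma}
\begin{proof}
The \emph{charge} of a bridge packet arriving in slot $t$ is the number of slots in $\{t,t+1\}$ after which the packet is waiting or one of its two stars is dirty. Call the packet isolated if no other bridge packet arrives at either star in slots $t-1,t,t+1$. In each slot, the charges of isolated packets are paid by distinct terms of $X$. A packet fails to be isolated with probability $O(\nu)$. So the expected total charge per slot is at most $\av X+O(D\nu^2)$.

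Condition on an arrival at bridge $(y,x)$ in slot $t$. This event is independent of the earlier history and of all star arrivals. Since $\varphi_{xy}=O(1)$, the cases in which one of the two stars is dirty after slot $t-1$ contribute $O(\nu\av X)=O(D\nu^2)$ to $\av\Phi$. Suppose both stars are clean. Up to exchanging $x$ and $y$, we have $\varphi_{xy}=0$ outside the following two cases.

\emph{Case 1: $c_x>0$.} Three packets need port $x$. So the charge is at least $1$, and it is $2$ if the star of $x$ has no arrival in slot $t+1$. Hence it is at least $c_x$. This equals $\varphi_{xy}$ unless $o_y+c_y>0$. The exception affects at most one bridge between the two stars, and it occurs with probability at most $1/d$.

\emph{Case 2: $o_x=1$ and $c_x=c_y=0$.} After slot $t$, either the bridge packet is waiting or the star of $x$ is dirty. This gives one unit of charge. Condition on the history through slot $t$.

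If the packet is waiting, it is charged again whenever $f_x^+=1$ or $f_y^+=1$, because two packets then need the same leaf while $R_{t+1}=0$. This has probability at least $\E[f_x^++f_y^+]-d^{-2}$. If the star is dirty, it stays dirty whenever it has an arrival. This has probability $1-\alpha_0\ge2\alpha_1/d\ge\E[f_x^++f_y^+]$.

So the expected charge falls short of the conditional mean of $\varphi_{xy}$ by at most $(o_x+o_y)d^{-2}+2o_xo_y/d$. This sums to at most $4/d$ over the bridges between the two stars. Rule \eqref{eq:rule} completes the proof.
\end{proof}

We next define a policy that attains this bound. A leaf is \emph{blocked} if its star is nonempty and all of the star's packets are at that leaf. Given a target sign for each spin group in each slot, the \emph{canonical policy} acts as follows.
\begin{enumerate}[leftmargin=*]
\item Scan the bridge packets from newest to oldest, breaking ties in a fixed order. Schedule a packet if neither of its leaves is blocked and no bridge packet has yet been scheduled at either of its stars.
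\item Every nonempty star now has a packet at a free leaf, and it serves one such packet. If bridge packets are present at the star, it prefers the leaf of the newest one. Otherwise it serves a leaf holding two or more packets, if there is one. Otherwise it follows the \emph{label rule}: with two packets, keep one with the target label if possible; with three, serve one with the majority label. Remaining choices are arbitrary.
\end{enumerate}
Under this policy every star is always clean.

\begin{lemma}\label{lem:upper}
The canonical policy satisfies $\av X=O(D\nu)$ and $\av X\le\av\Phi+O(D\nu^2)$. In any slot, a given star has two packets at one leaf with probability $O(1/d)$.
\end{lemma}
\begin{proof}
Fix a slot $t$, a left star and a right star. For each of the two, take the last time $t'\le t-2$ with $R_{t'}=0$, and collect its arrivals in slots $t'+1,\dots,t+2$. Let $P$ be the number of collected packets, and let $n_x$ be the number at leaf $x$. If a star contributes at least $k$ packets, then for some $j\ge0$ it has at least $\max(j,k)$ arrivals in the $j+4$ slots ending at $t+2$. By Chernoff's bound this has probability $O(e^{-k/2})$. Hence $\E P^4=O(1)$.

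Let $T_k$ count the $k$-subsets of collected packets that share a leaf. Given the arrival counts, the leaves in different slots are independent and uniformly distributed, and the leaves within a slot are distinct. So $T_k$ has conditional mean at most $P^kd^{1-k}$. Taking $k=2$ proves the last claim. Moreover $\sum_{x,y}\I(n_x+n_y\ge3)\le dT_3+PT_2$, so
\begin{equation}\label{eq:third}
\sum_{x,y}\E\big[(1+P)\I(n_x+n_y\ge3)\big]=O(1/d).
\end{equation}

Now tag a packet arriving at bridge $(y,x)$ in slot $t$. It contributes its waiting time to $\sum_{t'}X_{t'}$. Let $P'$ count the other bridge arrivals at the two stars in slots $t,t+1,t+2$. Then $\E P'=O(\nu)$, and $P'$ is independent of the star arrivals.

In every slot in which the tagged packet waits, the policy serves a packet of one of the two stars, or a bridge packet at one of them that arrived in slot $t$ or later. By Wald's identity, its expected wait given the arrivals through slot $t+2$ is $O(1+P+P')$. This proves $\av X=O(D\nu)$. With \eqref{eq:third} and \eqref{eq:rule}, it also shows that the events $P'\ge1$ and $n_x+n_y\ge3$ contribute $O(D\nu^2)$ to $\av X$.

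Exclude these events. In each of the slots $t,t+1,t+2$ in which the tagged packet waits, a star packet at $x$ or $y$ is served. So it waits at most twice. The event that a bridge packet was present at either star in slot $t-1$ therefore contributes $O(\nu)\cdot O(D\nu)$. Exclude this event too.

We claim that the wait is now at most $\varphi_{xy}(t)$. If the packet waits in slot $t$, then one of its leaves, say $x$, is blocked and holds one or two packets.

Suppose $x$ holds two. They were not both left from slot $t-1$, since the star would then have served $x$. So one was kept and one has just arrived. As $n_y=0$, the wait is exactly $c_x$.

Suppose $x$ holds one. Then $o_x=1$, and neither $x$ nor $y$ holds a star packet after slot $t$. The wait is then at most $1+f_x^++f_y^+$. This proves the claim.
\end{proof}

Let $\ell_U(t)=\sum_{x\in U}\ell(x)z_x(t)$ be the label kept by star $U$. Define
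\[
m_{t,i}=\frac1Z\sum_{U\in\mathcal L_i}\ell_U(t),\qquad m'_{t,i}=\frac1Z\sum_{U\in\mathcal R_i}\ell_U(t),\qquad\Psi_{t,i}=\sum_{U\in\mathcal S_i}\psi(R^U_t),
\]
where $\psi(0)=\alpha_1(1-\alpha_0-\alpha_1)/\alpha_0$, $\psi(1)=1-\alpha_1$, and $\psi(j)=0$ for $j\ge2$. Suppressing $t$ on the right, let
\[
H_t=-\sum_iW_im_im_i'+\sum_{i,j}K_{ij}m_im_j'+\sum_ih_im_i-8\sum_{i\le b}(\Psi_i-\tfrac12)m_i .
\]

\begin{lemma}\label{lem:ham}
Let $s=r\alpha_0^2$. Under every policy, $\av\Phi=\bar\Phi+s\av H$, where $\bar\Phi$ is a policy-independent rational computable in polynomial time.
\end{lemma}
\begin{proof}
Split $\lambda_{yx}$ into $r|\kappa|$ and $r\kappa\ell(x)\ell(y)$. Since $\sum_xz_x(t)=\I(R_t=1)$, the sum of $\E\varphi_{xy}(t)$ over the bridges between two stars does not depend on the policy. With $\beta=\mu_0\alpha_1+\mu_1\alpha_0$, it converges to
\[
2d\beta-\beta^2+2(1+\alpha_0)\alpha_1\mu_1+2\alpha_1\beta(1+\mu_0),
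\]
or to $d\beta+(1+\alpha_0)\alpha_1\mu_1+\alpha_1\beta$ if the right star is silent. Weighting these limits by $r|\kappa|$ and summing gives $\bar\Phi$.

For the labelled part, let $\E'$ denote expectation given the history through slot $t-1$. In a left star $U$ we have $\sum_x\ell(x)=0$ and $\sum_x\ell(x)\E'f_x^+=0$. The sums of $\ell(x)$ against $\E'o_x$, $\E'c_x$ and $\E'[o_xf_x^+]$ equal $\ell_U(t-1)$ times $\alpha_0$, $(1+\alpha_0)\alpha_1/d$ and $\alpha_0\alpha_1/d$, respectively. Different stars have independent arrivals, so
\[
\sum_{x\in\mathcal L_i}\ell(x)\E'\varphi_{xy}(t)=\alpha_0Zm_{t-1,i}\big(\zeta-\E'[o_y-f_y^+]\big).
\]
The sum of $\ell(y)(\zeta-\E'[o_y-f_y^+])$ equals $-\alpha_0Zm'_{t-1,j}$ over $\mathcal R_j$. It equals $\zeta Md-\alpha_0\Psi_{t-1,i}$ over $\mathcal S_i$, and $\zeta d$ over $\mathcal O_i$. Multiply by $r\kappa$ and add. The terms in $\zeta Md$ cancel, and $sH_{t-1}$ remains.
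\end{proof}

\subsection{Proof of Step 2}

\begin{lemma}\label{lem:spin}
Consider a policy with $\av X=O(D\nu)$. For each of the $2D$ spin groups, with normalized sum $m_t$, there are $u_t\in[-1,1]$, determined by the history through slot $t$, such that
\[
m_t=u_t+\theta u_{t-1}+\varepsilon_t,\qquad\sum_{\text{groups}}\av{\varepsilon^2}=O(Dp^4).
\]
For the canonical policy, $u_t$ can be taken to be the target sign.
\end{lemma}
\begin{proof}
For a star $U$ and a sign $\sigma$, define $\Gamma_U(\sigma)$ to be the maximum of $\sigma\ell$ over the following labels $\ell$:
\begin{itemize}[leftmargin=*]
\item the labels of the two arrivals, if $R_{t-1}=0$ and $A_t=2$;
\item $\ell_U(t-1)$ and the label of the arrival, if $R_{t-1}=1$ and $A_t=1$;
\item the labels of the three arrivals of slot $t-1$, if $R_{t-2}=0$, $A_{t-1}=3$ and $A_t=0$.
\end{itemize}
In all other cases put $\Gamma_U(\sigma)=0$.

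Call $U$ irregular if it is dirty after one of the slots $t-2,t-1,t$, or if $R_{t-2}\ge1$ and $R_{t-1}=2$. For a regular star, the three cases above are the only ways to have $R_t=1$. Hence $\sigma\ell_U(t)\le\Gamma_U(\sigma)$. Under the canonical policy, also call $U$ irregular if, in slot $t-1$ or $t$, a bridge packet is present at it or it has two packets at one leaf. For a regular star and the target sign $\sigma$, the label rule then gives $\sigma\ell_U(t)=\Gamma_U(\sigma)$.

Write $\|\cdot\|$ for the root mean square over randomness, time and groups. The fraction of irregular stars has norm $O(p^4)$. Indeed, the event $\{R_{t-2}\ge1,R_{t-1}=2\}$ has limiting probability $\mu_1\alpha_2+\mu_2\alpha_1+\mu_3\alpha_0=O(p^4)$. It is independent across the $N=p^{-8}$ stars. The other causes affect a fraction with mean $O(\nu+1/d)=O(p^8)$, and a fraction is at least its square.

The first and third cases of $\Gamma_U$ are independent across stars. The maxima of two and of three fair signs have means $1/2$ and $3/4$, and sampling leaves without replacement changes these by $O(1/d)$. Given the history through slot $t-1$, the second case is also independent across stars, with mean $\theta(\I(R_{t-1}=1)+\sigma\ell_U(t-1))$. So, for both signs,
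\[
\frac1N\sum_U\Gamma_U(\sigma)=\gamma+\gamma\theta\sigma m_{t-1}
\]
up to an error of norm $O(N^{-1/2}+1/d)=O(p^4)$.

Dividing by $\gamma$ gives $|m_t-\theta m_{t-1}|\le1$, up to an error of norm $O(p^2)$. Under the canonical policy, $m_t-\theta m_{t-1}$ equals the target up to such an error. Let $u_t$ be the point of $[-1,1]$ nearest to $m_t-\theta m_{t-1}$, or the target in the canonical case. Then $e_t=m_t-\theta m_{t-1}-u_t$ has $\|e\|=O(p^2)$. Finally, $\varepsilon_t=e_t+\theta^2u_{t-2}+\theta\varepsilon_{t-1}$, so $(1-\theta)\|\varepsilon\|\le\|e\|+\theta^2=O(p^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:embed} (Step 3)}

\emph{Signals.} Count the stars of $\mathcal S_i$ that have exactly two arrivals in slot $t$. Reset this count to $0$ with an independent auxiliary coin of probability $O(p^2)$, chosen so that the result $Y_{t,i}$ has $\P(Y_{t,i}=0)=1/2$. Put $\xi_{t,i}=\operatorname{sign}(Y_{t,i}-1/2)$. Then $\xi_t$ is uniform and independent of the past, and
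\[
\E|Y_{t,i}-\tfrac12|=\E Y_{t,i}=M\alpha_2+O(p^2).
\]
In the limit, each signal star has $\E|\psi(R_t)-\I(A_t=2)|=O(p^3)$. This is because $\psi(0)=O(p^3)$ and $\alpha_1\alpha_2=O(p^3)$, and the event that $R_{t-1}\ge1$ and either $R_t=1$ or $A_t=2$ has probability $O(p^3)$. Hence $\av{|\Psi_i-Y_i|}=O(p)$. Independence of the stars gives $\av{\Psi_i^2}=O(1)$.

\emph{Expansion.} Take a policy with $\av X=O(D\nu)$. Let $u_i$ and $u_i'$ be given by Lemma~\ref{lem:spin} for $\mathcal L_i$ and $\mathcal R_i$, and let a superscript $-$ denote the previous slot. We have $W_i=O(1/p)$ and $\theta W_i=w_i/2+O(p)$. Lemma~\ref{lem:spin}, \eqref{eq:norm} and Cauchy--Schwarz then give $\av H=\av{\widetilde H}+O(pD)$, where
\[
\widetilde H=-\sum_iW_iu_iu_i'-8\sum_{i\le b}(Y_i-\tfrac12)u_i+\sum_{i,j}K_{ij}u_iu_j'+\sum_ih_iu_i-\sum_i\frac{w_i}2\big(u_iu_i'^{-}+u_i'u_i^-\big).
\]

\emph{Rounding.} Put $\sigma_i=\xi_i$ for $i\le b$, and $\sigma_i=\operatorname{sign}(u_i)$ for $i>b$, with $\operatorname{sign}(0)=1$. This defines a controller. Let $\Delta_i=|u_i-\sigma_i|+|u_i'-\sigma_i|$. Both $1-|u_i|$ and $|u_i-u_i'|$ are at most $1-u_iu_i'$. Therefore
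\[
\Delta_i\le3(1-u_iu_i')\quad(i>b),\qquad\Delta_i\le2|u_i-\xi_i|+(1-u_iu_i')\quad(i\le b).
\]
Since $W_i\ge6$ and $|Y_i-1/2|\ge1/2$, the first two sums in $\widetilde H$ total at least
\[
-\sum_iW_i-8\sum_{i\le b}|Y_i-\tfrac12|+2\sum_i\Delta_i .
\]
By \eqref{eq:norm}, the time average of the other three sums is at least $\av g-\av{\sum_i\Delta_i}$. Also $\av{\sum_i|m_i-u_i|}=O(pD)$. With $\bar H=-\sum_iW_i-8bM\alpha_2$, we obtain
\begin{equation}\label{eq:round}
\av H\ge\bar H+\av{g+\sum_i|m_i-\sigma_i|}-O(pD).
\end{equation}

\emph{Conclusion.} Put $J_0=|\lambda|+(2DN+bM)\bar R+\bar\Phi+s\bar H$. All constants are rationals computable in polynomial time, and $\nu^2=O(sp)$.

Given any controller, the scheduler can run it on the signals $\xi_t$ and use the canonical policy with target $\sigma_{t,i}$ in both $\mathcal L_i$ and $\mathcal R_i$. Then $u=u'=\sigma$, so $\av H=\bar H+\av g+O(pD)$. Lemmas~\ref{lem:upper} and~\ref{lem:ham} give
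\begin{equation}\label{eq:achieve}
J^*\le J_0+sG^*+O(spD).
\end{equation}
Conversely, let $J_\pi\le J^*+sD$. Comparison with the canonical policy shows that $\av X=O(D\nu)$. Lemmas~\ref{lem:lower} and~\ref{lem:ham} and \eqref{eq:round} give
\begin{equation}\label{eq:decode}
\limsup_{T\to\infty}\av{g+\sum_i|m_i-\sigma_i|}\le\frac{J_\pi-J_0}s+O(pD).
\end{equation}
The left side is at least $G^*$. Letting $J_\pi\to J^*$ completes the proof. \qed

\medskip
Both applications use a standard encoding of circuits by quadratic functions. For bits $x,y,z\in\{0,1\}$, the polynomials $xy-2(x+y)z+3z$ and $(x+z-1)^2$ take nonnegative integer values. They vanish exactly when $z=x\wedge y$ and when $z=\neg x$, respectively. Give each gate of a circuit its own bit and add these polynomials. The resulting \emph{penalty} vanishes exactly when all gate values are correct. A quadratic cost in bits, plus the number of designated bits changed since the previous round, becomes a tracking problem after passing to signs, dropping a constant, and rescaling to satisfy \eqref{eq:norm}.

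\subsection{Proof of Theorem \ref{thm:chaos} (Step 4)}

For monomials $\chi_1,\dots,\chi_b$ in $\tau\in\{\pm1\}^v$, define
\[
S(\tau,\xi)=\sum_{j\le b}\xi_j\chi_j(\tau),\qquad S^*(\xi)=\max_\tau S(\tau,\xi),\qquad S_0=\sqrt{2\ln2\cdot vb}.
\]

\begin{lemma}\label{lem:code}
For all large $v$ there are $b=\Theta(v)$ monomials of bounded degree, with each variable in $O(1)$ of them, such that:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $\sum_j\chi_j(\tau)\chi_j(\tau')\le0.03b$ whenever $\tau$ and $\tau'$ differ in at least $v/100$ places;
\item $S^*(\xi)\ge0.91S_0$ with probability $1-o(1)$ for uniform $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $b_0=C_1v$ independent products of $229$ independent uniform variables, where $C_1$ is a large integer constant. For $\tau,\tau'$ as in (i), each term of the sum has mean at most $0.98^{229}<0.01$. The sum depends only on the coordinatewise product of $\tau$ and $\tau'$. By Hoeffding's inequality and a union bound over these $2^v$ products, all the sums are at most $0.02b_0$ with probability $1-o(1)$.

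Delete each monomial that has a variable drawn in more than $1000\cdot229^2C_1$ other monomials. By Markov's inequality, at most $0.005b_0$ are deleted with probability at least $0.8$. This gives (i) and the degree bound.

A greedy packing gives $2^{0.9v}$ points at pairwise distance at least $v/100$. For standard Gaussian $\xi_j$, property (i) and the Sudakov--Fernique inequality compare their scores with independent $N(0,0.97b)$ variables. This gives
\[
\E S^*\ge(1-o(1))\sqrt{0.97\cdot0.9}\,S_0\ge0.93S_0 .
\]
The function $t^{-1}\log\sum_\tau e^{tS(\tau,\xi)}$ is within $v/t$ of $S^*$, and its third derivative in each $\xi_j$ is $O(t^2)$. Replace the Gaussians by signs one at a time, with $t=(v/b)^{1/3}$. This changes $\E S^*$ by $O(v/t+bt^2)=O(C_1^{-1/6}S_0)$. So $\E S^*\ge0.92S_0$ for signs when $C_1$ is large. The bounded differences inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:gap}
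Let $\xi^0,\dots,\xi^{3b}$ be uniform sign vectors. Suppose that, for each $l$, the pairs $(\xi_j^0,\xi_j^l)$ are independent over $j$ with a common correlation $\varrho_l\ge0$, and that $\varrho_{3b}\le0.1$. With probability at least $1-3b\,2^{-v/6}$, there is no sequence $\tau^0,\dots,\tau^{3b}$ that has $S(\tau^l,\xi^l)\ge0.9S_0$ for all $l$ and consecutive Hamming distances at most $v/25$.
\end{lemma}
\begin{proof}
Given such a sequence, let $l$ be the first index at distance at least $v/100$ from $\tau^0$, or let $l=3b$ if there is none. Then $\tau=\tau^0$ and $\tau'=\tau^l$ are at distance at most $v/20$, and $\varrho_l\sum_j\chi_j(\tau)\chi_j(\tau')\le0.1b$.

For any fixed $l,\tau,\tau'$ with these two properties,
\[
\E e^{t(S(\tau,\xi^0)+S(\tau',\xi^l))}=\prod_j\cosh^2t\,\big(1+\varrho_l\chi_j(\tau)\chi_j(\tau')\tanh^2t\big)\le e^{1.1bt^2}.
\]
So the two scores sum to at least $1.8S_0$ with probability at most $\exp(-(1.8S_0)^2/(4.4b))\le2^{-1.47v}$. There are at most $2^{1.29v}$ pairs at distance at most $v/20$, and $3b$ values of $l$. A union bound completes the proof.
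\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
\emph{The instance.} For each $j$, take a constant-size circuit computing the sign $\xi_j\chi_j(\tau)$. Its cost is twice its penalty minus its output sign. The total cost is at least $-S(\tau,\xi)$, with equality when the gate values are correct. This gives a tracking problem with $w=0$ and $D=\Theta(v)$, and the rescaling factor is an absolute constant. Apply Proposition~\ref{prop:embed} with a small constant $p\le\rho/2$.

Let $J_\pi\le J^*+spD$, and let $\tau_t$ be the part of the decoded $\sigma_t$ that holds the $v$ variables. By \eqref{eq:achieve} and \eqref{eq:decode},
\[
\av{S^*(\xi)-S(\tau,\xi)}+\av{\sum_i|m_i-\sigma_i|}=O(pv).
\]
Call the outcome of slot $t$ \emph{good} if $S(\tau_t,\xi_t)\ge0.9S_0$ and $\sum_i|m_{t,i}-\sigma_{t,i}|\le v/100$. By Lemma~\ref{lem:code}(ii) and Markov's inequality, the time-averaged probability of an outcome that is not good is $O(p)+o(1)$ as $v\to\infty$.

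\emph{A reversible chain.} Fix $t$. Condition on the earlier history and on all arrivals of slot $t$ other than the packets of the signal stars. Let $\omega$ consist of the remaining arrival indicators and the auxiliary coins of slot $t$. The outcome is a function of $(\omega,a_t)$.

Obtain $\omega'$ by resampling each coordinate of $\omega$ independently with probability $1/b$. Given $\omega$ and $\omega'$, draw $(a,a')$ from an optimal coupling of the two action laws, chosen symmetrically in $\omega,\omega'$. The pair $((\omega,a),(\omega',a'))$ is exchangeable. It therefore defines a stationary reversible Markov chain, whose first component is the resampling chain. Along this chain the signals satisfy the hypothesis of Lemma~\ref{lem:gap}, because the Efron--Stein decomposition gives $0\le\varrho_l\le(1-1/b)^l$.

Call a step \emph{smooth} if both outcomes are good and the two decoded assignments are at distance at most $v/25$. The Mulholland--Smith inequality \cite{ms} states that $y^\top B^ly\ge(y^\top By)^l$ for a symmetric nonnegative matrix $B$ and a nonnegative unit vector $y$. Apply it to the symmetrized transition matrix restricted to smooth steps, with $y$ the square root of the stationary law. Together with Lemma~\ref{lem:gap}, it gives
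\[
\P(\text{one step is smooth})^{3b}\le\P(3b\text{ consecutive steps are smooth})\le3b\,2^{-v/6}.
\]
Since $b=O(v)$, there is an absolute $c>0$ such that, for large $v$, a step fails to be smooth with probability at least $3c$.

\emph{Jumps change many links.} Suppose that both outcomes of a step are good but the step is not smooth. Then the two vectors $m_t$ are at $\ell_1$ distance at least $2v/25-2v/100=0.06v$. The spin stars have the same contents before service in the two outcomes, and serving one of them differently changes $m_t$ by at most $2/Z$. Hence $|a-a'|\ge0.03vZ$.

Choose $p$ so small that the time-averaged probability of an outcome that is not good is at most $c$ for large $v$. Removing the conditioning and averaging over time gives $\av{|a-a'|}\ge0.03cvZ$.

On the other hand, pass from $\omega$ to $\omega'$ one coordinate at a time. Arrival indicator $e$ changes with probability at most $2\lambda_e/b$, and the auxiliary coins do not affect the policy. The triangle inequality for $\mathcal W$ gives
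\[
\frac{2|\lambda|}b\Sens(\pi)\ge0.03cvZ .
\]
Since $|\lambda|=O(DNp)$ and $Z=\Theta(Np^2)$, we obtain
\begin{equation}\label{eq:sens}
\Sens(\pi)\ge c_1pD
\end{equation}
for an absolute $c_1>0$. Given a large $n$, take the largest $v$ whose switch fits, and add unused ports. Then $D=\Omega(n)$, with a constant depending on $p$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arch}]
(a) Let $L$ be the Lipschitz constant, and compare two states that differ by one packet. The action law is a product over the connected components of the nonempty queues. Consider a star touched neither by a bridge packet nor by the added packet. Its two laws can be coupled at expected distance at most twice the largest change of a weight in that star. By Cauchy--Schwarz, these stars contribute $O(L\sqrt n)$ in total.

In the remaining components, the size of a matching is at most one plus three times the number of bridge packets. Its time average is $O(1+D\nu)$. Thus $\Sens(\pi)=O(L\sqrt n+1+Dp^{24})$. With $p$ chosen small enough, \eqref{eq:sens} gives $L=\Omega(\sqrt n)$.

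(b) Given the past and the random bits, each input of a circuit is a constant or a literal in one arrival indicator. A Bernoulli$(\lambda_e)$ bit is a fair bit with probability $2\lambda_e$, and is $0$ otherwise. Boppana \cite{boppana} bounds the average sensitivity of a depth-$k$ circuit of size $S$ under fair bits by $O(\log S)^{k-1}$. So for each output,
\[
\sum_e2\lambda_e\P(e\text{ is pivotal})\le O(\log S)^{k-1}.
\]
In this instance $O(n)$ queues have positive rate and $|\lambda|=\Omega(n)$, with constants depending on $p$. Coupling by common random bits gives $\delta n\le\Sens(\pi)\le O(\log S)^{k-1}$, where the constant now also depends on $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size} (Step 5)}

\begin{lemma}\label{lem:pspace}
Fix a language in $\mathrm{PSPACE}$, $\rho>0$ and $\epsilon\in(0,1)$. From an input, one can compute in polynomial time a rational $J$ and an $n\times n$ switch of load at most $\rho$, with $n$ at least the input length, such that $J^*\le J$ for members and $J^*\ge J+5n^{1-\epsilon}$ for nonmembers.
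\end{lemma}
\begin{proof}
\emph{The game.} Shamir's public-coin protocol \cite{shamir}, padded with dummy moves, gives the following game. A prover and a fair coin alternately produce one bit, for polynomially many rounds $L$. A circuit computable from the input then accepts or rejects. The least possible rejection probability is at most $1/3$ for members and at least $2/3$ for nonmembers.

A \emph{node} $\tau$ is a transcript of even length at most $2L$. Let $\nxt(\tau,y,c)$ append the move $y$ and the coin $c$, or return the empty transcript if $\tau$ is complete. Let $\rej(\tau)$ indicate a complete rejected transcript, and let $\val(\tau)$ be the least rejection probability from $\tau$. Put
\[
\Gamma=\frac{\val(\emptyset)}{L+1},\qquad V(\tau)=\val(\tau)+\frac{\Gamma|\tau|}2\in[0,2].
\]
Checking complete and incomplete transcripts separately gives
\begin{equation}\label{eq:poisson}
\rej(\tau)+\min_y\E_cV(\nxt(\tau,y,c))=V(\tau)+\Gamma .
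\end{equation}

\emph{The tracking problem.} Regard the signal as one of $S=2^b$ symbols, and let $c(k)$ be the first bit of symbol $k$. Encode nodes by $\ell=2L+1$ bits. For each ordered pair of distinct symbols, create a register of $2\ell$ bits. A register is \emph{blank} if it is zero. It \emph{holds} $\tau$ if it contains the code of $\tau$ followed by its complement.

The registers are \emph{valid} for signal $i$ if there are $j\ne i$, a node $\tau$ and a move $y$ such that:
\begin{itemize}[leftmargin=*]
\item register $(j,i)$ holds $\tau$;
\item register $(i,k)$ holds $\nxt(\tau,y,c(k))$ for every $k\ne i$;
\item all other registers are blank.
\end{itemize}
Valid registers contain exactly $S\ell$ ones. Take a circuit that computes validity and $\rej(\tau)$, and add to its penalty one minus the validity bit. Let $I$ be the number of register bits. The cost of a round is the rejection bit, plus the number of register bits changed, plus $2I+2$ times the penalty.

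Replacing a choice of positive penalty by a fixed choice of zero penalty for the same signal raises the other costs by at most $2I+1$. So we may assume that the penalty is always zero.

\emph{Its value.} Suppose round $t$ has data $(i,j,\tau,y)$, and put $\Pi_t=\E_cV(\nxt(\tau,y,c))$. Let round $t+1$ have signal $k$ and node $\tau'$, and let $\Delta$ be the number of register bits changed.

If $k\notin\{i,j\}$, only register $(i,k)$ can be nonblank in both rounds. So $\Delta=2(S-1)\ell$ if that register is retained, in which case $\tau'=\nxt(\tau,y,c(k))$. Otherwise $\Delta$ is larger by at least $2$. Since $V\in[0,2]$, in both cases
\[
\Delta+V(\tau')\ge2(S-1)\ell+V(\nxt(\tau,y,c(k))).
\]
If $k=j$, then $\Delta\ge2(S-2)\ell$. If $k=i$, then $\Delta\ge0$. Averaging over $k$ and applying \eqref{eq:poisson} at $\tau'$ gives
\[
\E[\Delta+\rej(\tau')+\Pi_{t+1}\mid\text{past}]\ge\frac{2\ell(S-1)^2}S+\Gamma+\Pi_t-O(\ell/S).
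\]
The reverse inequality, with $+O(\ell/S)$, holds for the following controller. It changes nothing when $k=i$. Otherwise it retains register $(i,k)$ and makes an optimal move. The optimal average cost is therefore
\[
\frac{2\ell(S-1)^2}S+\Gamma+O(\ell/S).
\]
Take $S$ to be a power of two of order $L^2$, with a large enough constant. Then members and nonmembers are separated by a gap of at least $1/(4(L+1))$ at a known threshold.

\emph{The switch.} The dimension and the rescaling factor are polynomial. Proposition~\ref{prop:embed}, with $1/p$ a large enough polynomial, gives a switch of polynomial size $n_0$. We may take $n_0$ to be at least the input length. The gap in $J^*$ is then at least $n_0^{-C_2}$, for a constant $C_2$ depending on the language.

Take $\lceil(5n_0^{C_2+1})^{1/\epsilon}\rceil$ copies on disjoint ports. Optimal finite-horizon costs add over the copies, by backward induction. So $J^*$ adds as well, by Lemma~\ref{lem:block} below. The gap becomes at least $5n^{1-\epsilon}$.
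\end{proof}

Let $F_B(\vx)$ be the minimum of $\E\sum_{t=1}^B|\vq_t|$ when the initial backlog is $\vx$.

\begin{lemma}\label{lem:block}
For every switch of load at most $1/4$ and every $\vx$,
\[
F_B(\vx)\ge F_B(0),\qquad F_B(0)\le BJ^*\le F_B(0)+O(n^{10}).
\]
\end{lemma}
\begin{proof}
A system with fewer packets can copy the schedules of a system with more, so $F_B$ is monotone. Dividing time into blocks of length $B$ gives $F_B(0)\le BJ^*$. Monotonicity also lets us choose optimal $B$-slot policies that are maximal.

Starting from $\vx$, run an optimal policy on the new arrivals alone, and serve old packets maximally on the unused ports. While an old packet is present, some packet in its row or column is served in every slot. By Wald's identity, $F_B(\vx)\le F_B(0)+2|\vx|^2$.

Now use a maximal optimal policy in each block. The norm $\|\vq_t\|_P$ changes by at most $2n^{3/2}$ per slot. By \eqref{eq:drift} and $\|\vq\|_P\le\sqrt2|\vq|$, its drift is at most $-1/4$ when it exceeds $10n$. Following \cite{hajek}, take $\eta=1/(32n^3)$. Above that level, $e^{\eta\|\vq_t\|_P}$ shrinks in expectation by a factor $1-\eta/8$ in each slot. Hence $\sup_t\E e^{\eta\|\vq_t\|_P}=O(1/\eta)$, and
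\[
\E|\vx_t|^2\le n\E\|\vq_t\|_P^2=O(n^{10}).
\]
Each block therefore costs at most $F_B(0)+O(n^{10})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Suppose the conclusion fails for some $\rho,\epsilon,k$. Then every large enough switch of load at most $\rho$ has a $k$-small policy $\pi$ with $J_\pi\le J^*+n^{1-\epsilon}$. Apply Lemma~\ref{lem:pspace} to a PSPACE-complete language. By Lemma~\ref{lem:block}, we can choose $B=O(n^{10})$ with $F_B(0)/B\ge J^*-1$. Put $K=4nB+n^2B$.

A certificate consists of a backlog $\vx$ with $|\vx|\le4nB$ and a sampling circuit of size at most $K^k$. The verifier simulates $B$ slots from $\vx$, replacing any illegal output by the empty matching. All states visited have $|\vq|\le K$. With polynomially many runs, it estimates the expected cost per slot to within $1/4$, with high probability. It accepts if the estimate is at most $J+n^{1-\epsilon}+2$.

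For a member, some block of the trajectory of $\pi$ has expected cost per slot at most $J_\pi+1$. Hence so does the block started from some backlog $\vx$. Since $J_\pi+1\le4n$, this backlog has $|\vx|\le4nB$. The sampling error changes the expected cost per slot by at most $KB2^{-n}\le1/4$. The verifier therefore accepts this certificate.

For a nonmember, every certificate has expected cost per slot at least
\[
F_B(0)/B\ge J^*-1\ge J+n^{1-\epsilon}+3,
\]
so the verifier rejects. Thus $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}}\subseteq\Sigma_3^p$, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:npg}]
On $\{|\vq|\le K\}$, the exponent in \eqref{eq:npg} is computed by a circuit of size $K^{O(k)}$. With SAT gates, find its maximum over the maximal matchings and subtract it. Approximate the resulting weights by integer multiples $\omega(a)$ of $2^{-n^2-2n}$.

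The set of pairs $(a,j)$ with $1\le j\le\omega(a)$ is recognized by a circuit of size $K^{O(k)}$. By \cite{jvv}, such a set can be sampled almost uniformly, with exponentially small error, in randomized polynomial time with a SAT oracle. So every iterate is $k'$-small for some $k'$ depending only on $k$. Apply Theorem~\ref{thm:size} with $k'$ and sum over the iterates.
\end{proof}

\end{document}
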